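\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{coro}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\Rc}{R_{\mathrm{const}}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\cn}[1]{\lVert #1\rVert_{\mathrm{c}}}

\title{Learning by Rote:\\ The Sample Complexity of Wasserstein Tree Ensembles\\ with Binary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
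\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} Wasserstein distributionally robust learning is meant to protect prediction models when data are scarce. Belbasi, Selvi and Wiesemann made it practical for linear models with discrete features and proposed tree ensembles as a next step. We ask how many samples the approach needs for these two model classes.\\
\textbf{Methodology/results:} We study sums of arbitrarily many trees of fixed depth $D$ on $K$ binary features; linear models are the case $D=1$. The loss is of hinge type or a Lipschitz regression loss, and only features are transported. Suppose that the features are uniform and that a symmetric, sub-Gaussian output depends on the sum of $s$ of them, where $\mathrm{polylog}(K)\le s\le K/2$; class labels are assumed noisy. If the ground metric is the $p$-th root of the Hamming distance, then up to logarithmic factors the sample complexity is $K^D$ for $p\le2$ and $sK^{D-1}(K/s)^{2/p}$ for $p\ge2$. Below this threshold, every optimal solution at every positive radius has an expected loss that is asymptotically no better than that of a constant. We obtain the threshold for every concave function of the Hamming distance. In contrast, a relaxation that treats the interaction terms as unbounded continuous features needs about $s\log K$ samples.\\
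\textbf{Managerial implications:} On these instances, Wasserstein robustness with the customary ground metric needs about as many samples as the model has parameters, and cross-validating the radius cannot change this. The reason is that a model which memorizes the training set is more robust than the true model. Ensembles therefore need a separate control of their complexity.
\end{abstract}

\section{Introduction}

A Wasserstein learning problem selects the model whose expected loss is smallest under the worst distribution near the empirical one \citep{MEK18,SKM19}. Much of its appeal is statistical. The radius of the ambiguity set acts as a regularization weight, and radii of order $1/\sqrt N$ yield out-of-sample guarantees from $N$ samples \citep{BKM19,Gao23,WLM22,AIM23}.

Many features in operational data are discrete. \citet{SBHW22} and \citet{BSW23} showed how to solve linear Wasserstein learning problems that respect this structure, and \citet{SJGV25} extended the logistic model to feature-dependent transport costs. \citet{BSW23} motivate their model by data scarcity. They prove that its objective is not an empirical loss plus a regularizer, and they find that it predicts better than a relaxation with unbounded continuous features. They close by asking whether the approach extends to decision trees, ensembles and neural networks.

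Since the objective is not a regularized one, the theory of regularization does not tell us how much data it saves. Nor do the guarantees above settle the matter: they are upper bounds, and their constants depend on the dimension and the model class. We answer the question, up to logarithmic factors, for linear models and tree ensembles on a basic family of distributions. There are $K$ uniform binary features, and the output depends on the sum of $s$ of them. The learner minimizes the worst-case loss over all sums of trees of depth $D$. Outputs are not transported, and changing $k$ features costs $\varphi(k)$, where $\varphi$ is concave and $\varphi(K)=1$. Under the assumptions of Section~\ref{sec:model}, our contributions are as follows.
\begin{enumerate}
\item[\emph{(i)}] \emph{Sample complexity.} For fixed $D$ and at least polylogarithmic $s$, learning sets in at
\begin{equation}\label{eq:Nstar}
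N^\star \;=\; K^{D-1}\cdot\min\left\{K,\ \frac{s}{\varphi(s)^2}\right\}
\end{equation}
samples, up to logarithmic factors (Theorem~\ref{thm:main}; for classification, the upper bound assumes label noise). The lower bound holds for all radii and all optimal solutions at once. For the Hamming metric, $N^\star=K^D$ is the order of the number of parameters. If $s=\lfloor K/2\rfloor$ and the depth grows as a small power of $K$, then $\exp(K^{\Omega(1)})$ samples are needed (Theorem~\ref{thm:deep}).
\item[\emph{(ii)}] \emph{Choice of the ambiguity set.} For arbitrary feature distributions, the optimal value bounds the true risk up to a term of the order of the radius, once the radius is about $\sqrt{K^{D-1}/N}$ (Theorem~\ref{thm:free}). This order is best possible. The threshold~\eqref{eq:Nstar} is smallest for the total variation ball, which has no geometry at all, and it saves at most a factor $K$. For regression and a range of sample sizes, we extend the lower bound to higher-order Wasserstein distances and weighted metrics (Theorem~\ref{thm:costs}).
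\item[\emph{(iii)}] \emph{Role of the support.} An ensemble is a linear model in interaction terms. Keeping the total variation metric but letting these terms range over an unbounded continuous space lowers the sample complexity from about $sK^{D-1}$ to about $s$ (Proposition~\ref{prop:relax}). Beyond depth one, respecting the discrete support can thus be very costly.
\end{enumerate}

The closest work in technique concerns the law of robustness. \citet{BLN21} fit random data on the sphere approximately by a polynomial of even degree with a small Lipschitz constant, at a sample size matched to the degree. They also prove a corresponding lower bound, which \citet{BS21} extend to general parametric classes. Our Proposition~\ref{prop:mem} builds on the idea of their tensor construction. We need an exact fit on the discrete cube, for every degree and all sample sizes up to nearly $K^D$, with errors linear in the Hamming distance from each sample. \citet{Sch18}, \citet{WHZ22} and \citet{More26} study the sample cost of robust generalization and of Lipschitz learning, and \citet{Rag20} show that robust training can raise the ordinary test error. Our lower bounds concern the ordinary risk on targets that are easy to learn. In this respect they resemble the bound of \citet{Ng04} for rotation-invariant algorithms, which does not apply to our models. To our knowledge, matching bounds on the sample complexity of Wasserstein learning with tree ensembles have not been obtained before.

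Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:mem} describes the mechanism behind the lower bounds. Section~\ref{sec:sc} states the main theorems. Section~\ref{sec:comp} turns to other supports, costs and model classes, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $r_+=\max\{r,0\}$. The Hamming distance is $H$, and $\hE$ is the average over the training sample. For $f:\{\pm1\}^K\to\mR$, the norms $\|f\|_1$, $\|f\|_2$ and $\|f\|_\infty$ refer to the uniform distribution. Every such $f$ has a unique expansion $f(z)=\sum_{A\subseteq[K]}\beta_Az_A$ in the monomials $z_A=\prod_{m\in A}z_m$, and we set $\cn{f}=\sum_A|\beta_A|$. Matrix norms are spectral norms.

\section{Wasserstein Classification and Regression with Tree Ensembles}\label{sec:model}

We observe independent copies $(z^n,y^n)$, $n\in[N]$, of a pair $(z,y)$ with $z\in\{\pm1\}^K$. The output $y$ lies in $\{\pm1\}$ for classification and in $\mR$ for regression. Let $\cF_D$ be the set of all finite sums of decision trees of depth at most $D$ with real leaf values. Each such tree is a polynomial of degree at most $D$, and each monomial of degree at most $D$ is such a tree. Hence $\cF_D$ is the span of $\{z_A:|A|\le D\}$. In particular, $\cF_1$ consists of the linear models.

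\begin{assu}\label{ass:loss}
The loss of a prediction $r$ is $\ell(r,y)=L(yr)$ in classification and $\ell(r,y)=L(r-y)$ in regression, where $L:\mR\to\mR_+$ is convex and $1$-Lipschitz. There are $a>0$ and $b\ge0$ such that $L(1)=0$ and $L(e)\ge-ae-b$ in classification, and $L(0)=0$ and $L(e)\ge a|e|-b$ in regression. The output satisfies $\E\exp(y^2/\nu^2)\le2$ for some $\nu\ge1$.
\end{assu}

Assumption~\ref{ass:loss} is in force throughout. Up to scaling, it admits five of the six losses of \citet{BSW23}: the hinge, smooth hinge, Huber, $\tau$-insensitive and pinball (with $0<\tau<1$) losses. Corollary~\ref{coro:ext} treats the log-loss. The assumption implies that
\begin{equation}\label{eq:loss}
\ell(r,y)\le|r-y|,\qquad\text{and}\qquad \ell(r,y)\ge a|r|-b\ \text{ whenever } ry\le0 .
\end{equation}
The true and the empirical risk are $R(f)=\E\,\ell(f(z),y)$ and $\hR(f)=\hE\,\ell(f(z),y)$.

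\begin{defi}[Worst-Case Risk]\label{def:W}
A \emph{profile} is a non-decreasing concave function $\varphi$ on $\{0,\dots,K\}$ with $\varphi(0)=0$ and $\varphi(K)=1$. It defines the ground metric $d(z,z')=\varphi(H(z,z'))$. The worst-case risk at radius $\epsilon$ is
\[
W_\epsilon(f)=\max\left\{\frac1N\sum_{n\in[N]}\E_{z\sim\mathbb Q_n}\ell(f(z),y^n)\ :\ \frac1N\sum_{n\in[N]}\E_{z\sim\mathbb Q_n}d(z,z^n)\le\epsilon\right\},
\]
where $\mathbb Q_1,\dots,\mathbb Q_N$ range over the distributions on $\{\pm1\}^K$.
\end{defi}

This is the largest risk over a type-1 Wasserstein ball in which outputs cannot move. By concavity, $k/\varphi(k)$ is non-decreasing and $\varphi(k)\ge k/K$. We write $\lip(f)$ for the Lipschitz modulus of $f$ under $d$. The Wasserstein learning problem is
\begin{equation}\label{eq:dro}
V_\epsilon=\inf_{f\in\cF_D}W_\epsilon(f).
\end{equation}
Since $d\le1$, it suffices to consider $\epsilon\in(0,1]$. We call $f\in\cF_D$ \emph{near-optimal} if $W_\epsilon(f)\le2V_\epsilon$.

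For $D=1$ and $\varphi(k)=(k/K)^{1/p}$, problem~\eqref{eq:dro} is the model of \citet{BSW23} with binary features, output weight $\kappa_{\mathrm y}=\infty$ and radius $\kappa_{\mathrm z}K^{1/p}\epsilon$. Their experiments use $p=1$. The limit $p=\infty$, where $\varphi(k)=1$ for all $k\ge1$, gives a total variation ball.

We use only the following properties of the worst-case risk.

\begin{obs}\label{obs:basic}
We have $\hR(f)\le W_\epsilon(f)\le\hR(f)+\epsilon\,\lip(f)$ and $V_\epsilon\le\hR(0)\le\hE|y|$. If the points $\tilde z^n$ satisfy $d(\tilde z^n,z^n)\le\delta$ for all $n$, and if $\alpha=\min\{1,\epsilon/\delta\}$, then
\begin{equation}\label{eq:attack}
W_\epsilon(f)\ \ge\ (1-\alpha)\hR(f)+\frac\alpha N\sum_{n\in[N]}\ell(f(\tilde z^n),y^n).
\end{equation}
\end{obs}

By \eqref{eq:loss} and \eqref{eq:attack}, $W_\epsilon$ is coercive once the sample contains a non-negative and a non-positive output. Problem~\eqref{eq:dro} then has an optimal solution.

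\begin{defi}[Index Model]\label{def:index}
The pair $(z,y)$ follows an \emph{index model} with active set $S\subseteq[K]$ of size $1\le s\le K/2$ if $z$ is uniform, $y$ has the same distribution as $-y$, and the conditional distribution of $y$ given $z$ depends only on the index $t=s^{-1/2}\sum_{m\in S}z_m$.
\end{defi}

Examples are linear regression, where $y$ equals $t$ plus independent symmetric noise, and a majority vote of an odd number of features whose outcome is flipped with a fixed probability. We write $z=(u,w)$, where $u$ collects the active features and $w$ the others. Our benchmarks are the best constant and the best bounded multiple of the index,
\[
\Rc=\inf_{r\in\mR}R(r)\qquad\text{and}\qquad\Rl=\min_{|\beta|\le1}R(\beta t).
\]
For instance, $y=t$ and the absolute loss give $\Rl=0$ and $\Rc=\E|t|\ge1/\sqrt2$.

We set $\Lambda=100\log(NK)$ and assume that $N\ge\Lambda$. Constants $C,C_1$ depend only on $D,a,b,\nu$ and, where it appears, $\eta$. Constants $C_0,C_0'$ depend only on $a,b,\nu$. Their values may change from line to line. \emph{With high probability} means with probability at least $1-C_0/K$.

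\section{Smooth Memorization}\label{sec:mem}

Two random samples differ in about half of their features. A model therefore has much room to pass from one observed output to another, and it can fit all of them while changing slowly. The next result shows that ensembles can do so until $N$ nearly reaches the number of parameters, without using any active feature. Define
\begin{equation}\label{eq:M}
K_0=\frac{K}{64D\Lambda}\qquad\text{and}\qquad M=48\,\nu D^2\Lambda^2\left(1+\sqrt{N/K_0^{D-1}}\right).
\end{equation}

\begin{prop}\label{prop:mem}
Consider an index model, and let $N\le K_0^D$. With probability at least $1-1/K$, we have $\max_n|y^n|\le\nu\sqrt\Lambda$, and there is $g\in\cF_D$ that depends only on $w$ and satisfies
\[
|g(w)-y^n|\ \le\ M\cdot H(w,w^n)/K\qquad\text{for all }w\text{ and all }n\in[N].
\]
In particular, $V_\epsilon\le W_\epsilon(g)\le M\epsilon$ for every profile and every radius.
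\end{prop}

Ignoring logarithms, the memorizer $g$ has slope $1+\sqrt{N/K^{D-1}}$ around the samples. The index has slope $\lip(t)=2\sqrt s/\varphi(s)$. As long as $N$ is well below $N^\star$, the memorizer thus fits the data exactly \emph{and} is less sensitive than the true model. The radius only sets the exchange rate between fit and sensitivity, so no radius should favor the true model.

This comparison does not yet exclude an optimal solution that follows the index on most of the cube and flattens out near the samples. To rule this out, we measure the average effect of the active features by
\[
\Omega(f)=\max_u\big|\E_wf(u,w)-\E f\big|
\]
and use two moves of the adversary. The first sends a little mass to an arbitrary point, and it forces near-optimal models to be uniformly bounded. This suffices for $N$ up to about $K^{D-1}$. The second overwrites the active features. Its effect on the prediction is a polynomial of degree $D-1$ in $w$, and for larger $N$ such a polynomial cannot be small on the sample and large elsewhere.

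\begin{prop}\label{prop:flat}
Consider an index model, and let $N\le K_0^D$. With high probability, for every profile and every radius, every near-optimal $f$ satisfies
\begin{enumerate}
\item[\emph{(i)}] $\|f\|_\infty\le(8M+b)/a$;
\item[\emph{(ii)}] $\Omega(f)\le C\Lambda^{D/2+2}\left(1+\varphi(s)\sqrt{N/K^{D-1}}\right)$.
\end{enumerate}
\end{prop}

The index is typically of order one, but it ranges over $[-\sqrt s,\sqrt s]$. A polynomial of low degree that tracks it on typical inputs must grow with it. Lemma~\ref{lem:index} in Appendix~A makes this precise: a model improves on the best constant by at most $3D^2\,\Omega(f)/\sqrt s$.

\section{Sample Complexity Analysis}\label{sec:sc}

Our main result shows that memorization accounts for the entire sample complexity.

\begin{thm}[Sample Complexity]\label{thm:main}
Consider an index model, and let $N^\star$ be given by~\eqref{eq:Nstar}.
\begin{enumerate}
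\item[\emph{(i)}] With high probability, for every profile and every radius $\epsilon>0$, every near-optimal solution $f$ of problem~\eqref{eq:dro} satisfies
\[
R(f)\ \ge\ \Rc-C\Lambda^{D/2+2}\left(\frac1{\sqrt s}+\sqrt{\frac N{N^\star}}\right).
\]
\item[\emph{(ii)}] Fix a profile, and let $N\ge CN^\star\Lambda$. In classification, assume that each label has probability at least $\eta>0$ given $z$. There is a deterministic radius at which, with high probability, every optimal solution $\hat f$ satisfies
\[
R(\hat f)\ \le\ \Rl+C\sqrt{\frac{N^\star\Lambda}N}.
\]
\end{enumerate}
\end{thm}

Fix $D$ and let $K\to\infty$ with $s/\log^{D+4}K\to\infty$. If $N=o(N^\star/\log^{D+4}K)$, then the learner does asymptotically no better than a constant. If $N/(N^\star\log K)\to\infty$, then it does at least as well as the linear benchmark. For $\varphi(k)=(k/K)^{1/p}$, the threshold is
\[
N^\star=\begin{cases}K^D&\text{if }1\le p\le2,\\ sK^{D-1}(K/s)^{2/p}&\text{if }2\le p\le\infty.\end{cases}
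\]
The proof of part~(ii) also shows that $K^D\Lambda$ samples suffice, in order of magnitude, for unregularized empirical risk minimization. For $p\le2$, robustness therefore saves at most logarithmic factors. This includes linear models, and it is compatible with the gains that \citet{BSW23} report on datasets of moderate size. Part~(i) holds on a single event, so it also covers any data-driven choice of the radius or the profile.

For $p>2$, part~(ii) follows from a guarantee that needs no model for the features.

\begin{thm}[Distribution-Free Guarantee]\label{thm:free}
Let $(z,y)$ have any distribution with $\mP(y\ge0)\ge\eta$ and $\mP(y\le0)\ge\eta$, where $\eta>0$. With high probability, for every profile and every radius with $C_1\sqrt{K^{D-1}\Lambda/N}\le\epsilon\le1$, every optimal solution $\hat f$ of problem~\eqref{eq:dro} satisfies
\[
R(\hat f)\le V_\epsilon+C\epsilon,\qquad\text{and}\qquad V_\epsilon\le R(f)+C\epsilon\big(1+\|f\|_\infty+\lip(f)\big)\quad\text{for all }f\in\cF_D.
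\]
\end{thm}

The theorem places no bound on the number of trees or on their leaf values. Its radius is optimal up to logarithmic factors, for every profile, whenever $K^{D-1}\le N\le K_0^D$. To see this, take the hinge loss, uniform features and labels that are independent fair coins. Every model has $R(f)\ge1$, while Proposition~\ref{prop:mem} gives $V_\epsilon\le M\epsilon$. The first inequality of the theorem can thus hold only if $\epsilon\ge\sqrt{K^{D-1}/N}/(C\Lambda^{(D+3)/2})$. In the units of \citet{BSW23}, the constant in front of the familiar rate $1/\sqrt N$ is therefore about $\kappa_{\mathrm z}K^{(D-1)/2+1/p}$.

The constants in Propositions~\ref{prop:mem} and~\ref{prop:flat}(i) are explicit in $D$, so we can let the depth grow.

\begin{thm}[Deep Ensembles]\label{thm:deep}
Consider an index model with $s=\lfloor K/2\rfloor$. Let $2\le D\le K^{1/14}$ and $N\le K^{(D-1)/2}$. With high probability, for every profile and every radius, every near-optimal $f$ satisfies $R(f)\ge\Rc-C_0K^{-1/14}\log^2K$.
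\end{thm}

At the largest admissible depth, $\exp(K^{1/14})$ noiseless samples of a linear function are not enough. We close with two variants of the model, for which our conclusions are weaker.

\begin{coro}\label{coro:ext}
\emph{(i)} Theorem~\ref{thm:main} holds for the log-loss $L(e)=\log(1+\exp(-e))$ and $\epsilon\in(0,1]$ if the error term in its part~(i) is multiplied by $1+\log(1/\epsilon)$.

\emph{(ii)} In regression, suppose that outputs can also be moved within $\mR$, at an additional cost $\kappa_{\mathrm y}|y-y'|$ with $\kappa_{\mathrm y}>0$. With high probability, for every profile, every $\kappa_{\mathrm y}$ and every $\epsilon\in(0,1]$, at least one optimal solution obeys the bound of Theorem~\ref{thm:main}(i).
\end{coro}

\section{Comparison with Alternative Formulations}\label{sec:comp}

We now vary the three ingredients of problem~\eqref{eq:dro}: the support (Section~\ref{sec:relax}), the transport cost (Section~\ref{sec:costs}) and the model class (Section~\ref{sec:nn}).

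\subsection{Unbounded Continuous Interaction Terms}\label{sec:relax}

An ensemble is an affine function of the vector $\chi(z)=(z_A)_{1\le|A|\le D}$. On such vectors, the metric $\frac12\|\chi-\chi'\|_\infty$ takes the value one whenever $z\ne z'$. It is the total variation metric, for which $N^\star=sK^{D-1}$. Let us keep this metric but allow the adversary to move $\chi$ to any real vector. The worst-case risk then becomes
\begin{equation}\label{eq:relax}
\hR(f)+2\epsilon\,\lip(L)\sum_{A\ne\emptyset}|\beta_A|,
\end{equation}
where $\lip(L)$ is the Lipschitz modulus of $L$ \citep[Theorems~4 and~14]{SKM19}. The next result is a standard bound for $\ell_1$-regularization in the style of \citet{BM02}. We record it for comparison.

\begin{prop}\label{prop:relax}
Consider an index model, and let $\epsilon=C_0'\sqrt{D\Lambda/N}$ for a sufficiently large $C_0'$. With high probability, every minimizer $\hat f$ of~\eqref{eq:relax} over $\cF_D$ satisfies $R(\hat f)\le\Rl+C_0\sqrt{sD\Lambda/N}$.
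\end{prop}

The relaxed adversary uses vectors that correspond to no feature combination. \citet{BSW23} object to worst-case distributions of this kind. Yet removing them multiplies the sample complexity by $K^{D-1}$, up to logarithmic factors. For polylogarithmic $s$ and fixed $D\ge2$, the relaxation learns from polylogarithmically many samples, whereas problem~\eqref{eq:dro} needs polynomially many under every profile. The factor equals one for linear models, so the effect cannot be seen in their setting.

\subsection{Higher Orders and Weighted Metrics}\label{sec:costs}

Replace $d$ in Definition~\ref{def:W} by any cost $c(z,z')$ that is zero for $z=z'$ and positive and finite otherwise, and allow all radii $\epsilon>0$. Let $c_S$ be the largest cost between two points that agree outside $S$, and put
\[
\vartheta=c_S\cdot\max_{z\ne z'}\frac{H(w,w')}{K\,c(z,z')}.
\]
This number compares the cost of overwriting the active features with the cost of changing the others. It takes over the role of $\varphi(s)$.

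\begin{thm}[Arbitrary Transport Costs]\label{thm:costs}
Consider regression in an index model, and let $C_1K^{D-1}\Lambda\le N\le K_0^D$. With high probability, for every cost and every radius, every near-optimal $f$ satisfies
\[
R(f)\ \ge\ \Rc-\frac C{\sqrt s}\left(1+\vartheta\,\Lambda^{(D+3)/2}\sqrt{N/K^{D-1}}\right).
\]
Moreover, the following bounds hold.
\begin{enumerate}
\item[\emph{(i)}] If $c=H^\theta$ with $\theta\ge1/2$, then $\vartheta\le s^\theta/\sqrt K$.
\item[\emph{(ii)}] If $c(z,z')=\psi(\{m:z_m\ne z'_m\})$ for a monotone subadditive set function $\psi$, then for every $s\le K/2$ there is a set $S$ of size $s$ with $\vartheta\le2$.
\end{enumerate}
\end{thm}

Case~(i) covers the type-$q$ Wasserstein ball for the metric $H^{1/p}$ whenever $q/p\ge1/2$; smaller ratios fall under Theorem~\ref{thm:main}. It shows that the failure extends to $K^D/\mathrm{polylog}(K)$ samples even if $s$ is only a large constant. Case~(ii) covers weighted Hamming metrics. For every such metric, some active set requires about $sK^{D-1}$ samples, provided that $s$ is at least polylogarithmic. Weights that are fixed without knowledge of $S$ thus cannot improve on total variation in the worst case, beyond logarithmic factors.

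\subsection{Neural Networks}\label{sec:nn}

Our bounds on \emph{all} optimal solutions rely on bounded degree. For networks we prove a weaker statement, which however holds for every target. It uses the interpolant of \citet{BLN21} with one neuron per sample.

\begin{prop}\label{prop:nn}
Let $z$ be uniform, and replace $\cF_D$ in problem~\eqref{eq:dro} by the ReLU networks with one hidden layer of any given width of at least $N$. With probability at least $1-N^2\exp(-K/128)$, the following holds for every profile, every radius and every $S\subseteq[K]$. Forbidding the use of the features in $S$ raises the optimal value by at most $72\,\varphi(|S|)\max_n|y^n|$.
\end{prop}

Suppose that the label equals the first feature and that $p=1$. Deleting this feature makes prediction impossible. Still, it changes the optimal value by at most $72/K$ at every radius, even for sample sizes that are exponential in $K$.

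\section{Conclusions}\label{sec:concl}

Wasserstein robustness penalizes sensitivity to changes in the features. This prevents overfitting only when fitting the noise requires more sensitivity than fitting the signal. For index models on binary features, we have found the sample size at which learning begins. Under the Hamming metric it is essentially the number of parameters, and no profile lowers it by more than a factor $K$.

Our results concern the expected loss. They do not bound the misclassification rate, since a very flat model may still have the correct sign. They also leave open continuous features, label transport in classification, feature weights learned from the data, and ensembles whose size or leaf values are restricted. Learned weights and restricted ensembles appear to be the most promising ways around the lower bound. Finally, our upper bounds are statistical, and we do not give an efficient algorithm for problem~\eqref{eq:dro} when $D\ge2$.

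{\small
\begin{thebibliography}{99}
\bibitem[Azizian et~al.(2023)]{AIM23} Azizian, W., F.~Iutzeler, and J.~Malick (2023). Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076.
\bibitem[Bartlett and Mendelson(2002)]{BM02} Bartlett, P.~L. and S.~Mendelson (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research} 3.
\bibitem[Belbasi et~al.(2023)]{BSW23} Belbasi, R., A.~Selvi, and W.~Wiesemann (2023). It's all in the mix: Wasserstein classification and regression with mixed features. arXiv:2312.12230.
\bibitem[Blanchet et~al.(2019)]{BKM19} Blanchet, J., Y.~Kang, and K.~Murthy (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{Journal of Applied Probability} 56.
\bibitem[Bubeck et~al.(2021)]{BLN21} Bubeck, S., Y.~Li, and D.~Nagaraj (2021). A law of robustness for two-layers neural networks. \emph{COLT}. arXiv:2009.14444.
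\bibitem[Bubeck and Sellke(2021)]{BS21} Bubeck, S. and M.~Sellke (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
\bibitem[Defant et~al.(2019)]{DMP19} Defant, A., M.~Masty{\l}o, and A.~P\'erez (2019). On the Fourier spectrum of functions on Boolean cubes. \emph{Mathematische Annalen} 374.
\bibitem[Filmus et~al.(2016)]{FHKL16} Filmus, Y., H.~Hatami, N.~Keller, and N.~Lifshitz (2016). On the sum of the $L_1$ influences of bounded functions. \emph{Israel Journal of Mathematics} 214. arXiv:1404.3396.
\bibitem[Gao(2023)]{Gao23} Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. \emph{Operations Research} 71. arXiv:2009.04382.
\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{MEK18} Mohajerin~Esfahani, P. and D.~Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. \emph{Mathematical Programming} 171.
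\bibitem[More et~al.(2026)]{More26} More, M., A.~Das, J.~Ponde, H.~Mandal, V.~Varadarajan, and D.~Gupta (2026). Does order matter: Connecting the law of robustness to robust generalization. arXiv:2602.20971.
\bibitem[Ng(2004)]{Ng04} Ng, A.~Y. (2004). Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}.
\bibitem[O'Donnell(2014)]{OD14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Oymak and Soltanolkotabi(2020)]{OS20} Oymak, S. and M.~Soltanolkotabi (2020). Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. \emph{IEEE Journal on Selected Areas in Information Theory} 1.
\bibitem[Raghunathan et~al.(2020)]{Rag20} Raghunathan, A., S.~M. Xie, F.~Yang, J.~Duchi, and P.~Liang (2020). Understanding and mitigating the tradeoff between robustness and accuracy. \emph{ICML}.
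\bibitem[Schmidt et~al.(2018)]{Sch18} Schmidt, L., S.~Santurkar, D.~Tsipras, K.~Talwar, and A.~Madry (2018). Adversarially robust generalization requires more data. \emph{NeurIPS}.
\bibitem[Selvi et~al.(2022)]{SBHW22} Selvi, A., M.~R. Belbasi, M.~B. Haugh, and W.~Wiesemann (2022). Wasserstein logistic regression with mixed features. arXiv:2205.13501.
\bibitem[Shafieezadeh-Abadeh et~al.(2019)]{SKM19} Shafieezadeh-Abadeh, S., D.~Kuhn, and P.~Mohajerin~Esfahani (2019). Regularization via mass transportation. \emph{Journal of Machine Learning Research} 20.
\bibitem[Sun et~al.(2025)]{SJGV25} Sun, Q., N.~Justin, A.~G\'omez, and P.~Vayanos (2025). Mixed-feature logistic regression robust to distribution shifts. arXiv:2503.12012.
\bibitem[Tropp(2012)]{Tro12} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\bibitem[Wu et~al.(2022a)]{WLM22} Wu, Q., J.~Y.-M. Li, and T.~Mao (2022a). On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.
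\bibitem[Wu et~al.(2022b)]{WHZ22} Wu, Y., H.~Huang, and H.~Zhang (2022b). A law of robustness beyond isoperimetry. arXiv:2202.11592.
\end{thebibliography}}

\clearpage
\section*{Appendix A: Auxiliary Results}

For $f$ on the cube, let $\partial_mf(z)=(f(z)-f(z^{\oplus m}))/2=\sum_{A\ni m}\beta_Az_A$, where $z^{\oplus m}$ is $z$ with feature $m$ flipped. Apart from textbook concentration inequalities, we use three published results.
\begin{enumerate}
\item[(F1)] Every $f\in\cF_D$ satisfies $\sum_m|\partial_mf(z)|\le D^2\|f\|_\infty$ for all $z$ \citep[Theorem~3.3]{FHKL16}.
\item[(F2)] Every $f\in\cF_D$ satisfies $\|f\|_2\le e^D\|f\|_1$ \citep[Theorem~9.22]{OD14}.
\item[(F3)] Let $G$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\gamma$, with $\E G=I$. Then $\mP(\lambda_{\min}(G)\le1/2)\le Ne^{-1/(8\gamma)}$, and $\mP(\|G\|\ge\tau)\le Ne^{-\tau/\gamma}$ for all $\tau\ge8$ \citep[Theorem~1.1 and Remark~5.3]{Tro12}.
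\end{enumerate}

The first lemma is a known consequence of the Bohnenblust--Hille inequality on the cube \citep{DMP19}. We give a short derivation.

\begin{lem}\label{lem:sidon}
Every $f\in\cF_D$ satisfies $\cn f\le CK^{(D-1)/2}\|f\|_\infty$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sidon}}]
At most $K^{D-1}$ sets of size at most $D$ contain a given $m$. The Cauchy--Schwarz inequality and (F2) give
\[
\sum_{A\ni m}|\beta_A|\le K^{(D-1)/2}\|\partial_mf\|_2\le e^DK^{(D-1)/2}\|\partial_mf\|_1 .
\]
Sum over $m$, apply (F1), and add $|\beta_\emptyset|\le\|f\|_\infty$.
\end{proof}

The variance bound in the next proof is a version of \citet[Proposition~3.18]{FHKL16} for symmetric functions, with polynomial dependence on $D$.

\begin{lem}\label{lem:index}
In an index model, every $f\in\cF_D$ satisfies $R(f)\ge\Rc-3D^2\,\Omega(f)/\sqrt s$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:index}}]
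Let $h=\E[f\mid t]-\E f$, viewed as a function of $u$. It is the average of $\E_wf(u,w)-\E f$ over all permutations of $u$. Hence $h$ is symmetric, has degree at most $D$, and satisfies $\|h\|_\infty\le\Omega(f)$.

Fix $m\in S$, and let $X$ count the other active features that agree with $u_m$. By symmetry, these features have the same value of $\partial h(u)$ as feature $m$. Thus (F1) gives $|\partial_mh(u)|\le D^2\Omega(f)/(1+X)$. Since $X$ is binomial with parameters $s-1$ and $1/2$,
\[
\E\frac1{(1+X)^2}\le\E\frac2{(1+X)(2+X)}\le\frac8{s(s+1)}.
\]
As $\E h=0$, Parseval's identity yields $\E h^2\le\sum_{m\in S}\E(\partial_mh)^2\le8D^4\Omega(f)^2/s$.

Given $t$, the output is independent of $z$. Jensen's inequality and the Lipschitz property now give $R(f)\ge R(\E f+h)\ge R(\E f)-\E|h|$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:dev}
Let $(z^n,\xi^n)$, $n\in[N]$, be independent copies of $(z,\xi)$. Let $\Phi(r,\xi)$ be $1$-Lipschitz in $r$ with $\Phi(0,\xi)=0$, and let $B>0$. With probability at least $1-e^{-\Lambda}$,
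\[
\sup_{f\in\cF_D,\ \cn f\le B}\big|(\hE-\E)\,\Phi(f(z),\xi)\big|\ \le\ 8B\sqrt{D\Lambda/N}.
\]
\end{lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dev}}]
Let $\zeta_n$ be independent random signs. Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{LT91} bound the expected supremum by
\[
4B\,\E\max_{|A|\le D}\Big|\frac1N\sum_n\zeta_nz^n_A\Big|\le4B\sqrt{\frac{2\log(2(K+1)^D)}N}\le4B\sqrt{\frac{2D\Lambda}N}.
\]
Since $|f|\le B$, replacing one sample changes the supremum by at most $2B/N$. By the bounded differences inequality, it exceeds its mean by more than $B\sqrt{2\Lambda/N}$ with probability at most $e^{-\Lambda}$.
\end{proof}

Apply Lemma~\ref{lem:dev} to $\Phi(r,y)=\ell(r,y)-\ell(0,y)$ and $B=2^j$, $j=0,\dots,N$. The variables $0\le\ell(0,y)\le|y|$ are sub-Gaussian, so their sample means are within $C_0\sqrt{\Lambda/N}$ of their expectations with high probability. Since $N\ge\Lambda$ and $\E|y|\le\nu$, we conclude that, for every distribution and with high probability,
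\begin{equation}\label{eq:dev}
\hE|y|\le C_0,\qquad|R(f)-\hR(f)|\le C_0\big(1+\cn f\big)\sqrt{D\Lambda/N}\quad\text{for all }f\in\cF_D\text{ with }\cn f\le2^N.
\end{equation}

In an index model, let $\sigma$ be the sign of $y$, decided by a fair coin if $y=0$. Since $y$ is symmetric and independent of $w$, the sign $\sigma$ is uniform and independent of $(|y|,w)$.

\begin{lem}\label{lem:signs}
In an index model, the following statements hold with high probability.
\begin{enumerate}
\item[\emph{(i)}] Each sign occurs at least $N/4$ times among $\sigma^1,\dots,\sigma^N$.
\item[\emph{(ii)}] Every $q\in\cF_D$ that depends only on $w$ satisfies $\hE[\sigma q(w)]\le C\|q\|_\infty\sqrt{K^{D-1}\Lambda/N}$.
\item[\emph{(iii)}] If $N\ge C_1K^{D-1}\Lambda$, then every polynomial $q$ in $w$ of degree at most $D-1$ satisfies $|\E q|\le4e^D\,\hE(-\sigma q(w))_+$.
\end{enumerate}
\end{lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:signs}}]
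By Hoeffding's inequality, (i) fails with probability at most $2e^{-N/8}\le2e^{-\Lambda/8}$. Next, apply Lemma~\ref{lem:dev} with $B=1$ to $\Phi=\sigma r$ and to $\Phi=(-\sigma r)_+$. Both are positively homogeneous, so the deviation is at most $8\cn q\sqrt{D\Lambda/N}$ for all $q\in\cF_D$. Part~(ii) follows from $\E[\sigma q(w)]=0$ and Lemma~\ref{lem:sidon}.

In (iii), $q$ has at most $K^{D-1}$ coefficients, so $\cn q\le K^{(D-1)/2}\|q\|_2$. Also $\E(-\sigma q)_+=\|q\|_1/2$. By (F2),
\[
\hE(-\sigma q)_+\ge\Big(\tfrac12e^{-D}-8\sqrt{DK^{D-1}\Lambda/N}\Big)\|q\|_2\ge\tfrac14e^{-D}|\E q|
\]
if $C_1$ is large enough.
\end{proof}

\section*{Appendix B: Proofs}

A claim that holds with high probability is void for $K\le C_0$. In proving such claims we may therefore assume that $K$, and with it $N\ge\Lambda$, exceeds any constant $C_0$.

\begin{proof}[\textbf{Proof of Observation~\ref{obs:basic}}]
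The Dirac distributions at $z^n$ are feasible, which gives $W_\epsilon(f)\ge\hR(f)$. The upper bound follows from $\ell(f(z),y^n)\le\ell(f(z^n),y^n)+\lip(f)\,d(z,z^n)$. Taking $f=0$ and using~\eqref{eq:loss} bounds $V_\epsilon$. For~\eqref{eq:attack}, let $\mathbb Q_n$ place mass $1-\alpha$ on $z^n$ and mass $\alpha$ on $\tilde z^n$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mem}}]
The hypothesis implies $K_0\ge1$. Put $m=\lfloor K/(2D)\rfloor$, so that
\begin{equation}\label{eq:m}
m\ge\frac K{4D}=16\Lambda K_0\qquad\text{and}\qquad N(\Lambda/m)^D\le1 .
\end{equation}
Choose $D$ disjoint blocks of $m$ inactive features each, and write $x=(x_1,\dots,x_D)$ for their values. Let $X_i$ be the $N\times m$ matrix with rows $x_i^n$. Define the kernel and its Gram matrix
\[
\Gamma(x,x')=\prod_{i\in[D]}\frac{\langle x_i,x'_i\rangle}m,\qquad G=\big(\Gamma(x^l,x^n)\big)_{l,n\in[N]}.
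\]
We will take $g=\sum_l\alpha_l\Gamma(x^l,\cdot)$ with $\alpha=G^{-1}(y^1,\dots,y^N)^\top$. This function lies in $\cF_D$ and satisfies $g(x^n)=y^n$. The proof has four steps. We show that $G$ is invertible, bound the submatrices of the $X_i$, split the increments of the kernel into a sparse and a small part, and finally use the random signs of the outputs.

\emph{Step 1: the Gram matrix.} We apply the matrix Chernoff bound to one factor at a time; see \citet{OS20} for a related use of this bound on entrywise products. Let $G_0$ be the all-ones matrix, and let $G_i$ be the entrywise product of $G_{i-1}$ and $X_iX_i^\top/m$. Then $G_D=G$. If $c_1,\dots,c_m$ are the columns of $X_i$, then
\[
G_i=\frac1m\sum_{j\in[m]}\mathrm{diag}(c_j)\,G_{i-1}\,\mathrm{diag}(c_j).
\]
Given the earlier blocks, the terms are independent and positive semidefinite, and each has norm $\|G_{i-1}\|/m$. Their expectations add up to $I$, because $G_{i-1}$ has unit diagonal. By (F3), we have $\|G_i\|\le\max\{8,\ \Lambda\|G_{i-1}\|/m\}$ except with probability $Ne^{-\Lambda}$. Since $\|G_0\|=N$, induction and~\eqref{eq:m} give
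\[
\|G_{D-1}\|\le\max\{8,\ N(\Lambda/m)^{D-1}\}\le m/\Lambda .
\]
Now (F3) with $\gamma=1/\Lambda$ shows that $\lambda_{\min}(G)\ge1/2$ except with probability $Ne^{-\Lambda/8}$.

\emph{Step 2: submatrices.} We claim that, with overwhelming probability and for all $i\in[D]$,
\begin{gather}
|\langle x_i^l,x_i^n\rangle|\le\sqrt{m\Lambda}\quad\text{for all }l\ne n,\label{eq:pairs}\\
\text{every }r\times k\text{ submatrix of }X_i\text{ has norm at most }\sqrt{(r+k)\Lambda}.\label{eq:sub}
\end{gather}
By Hoeffding's inequality, \eqref{eq:pairs} fails with probability at most $DN^2e^{-\Lambda/2}$. The norm of an $r\times k$ matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres, and there are such nets of sizes at most $9^r$ and $9^k$. A fixed submatrix therefore violates~\eqref{eq:sub} with probability at most $2\cdot9^{r+k}e^{-(r+k)\Lambda/8}$. In total, \eqref{eq:sub} fails with probability at most $2D\sum_{r,k\ge1}(9NKe^{-\Lambda/8})^{r+k}$.

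\emph{Step 3: increments of the kernel.} Assume \eqref{eq:pairs} and \eqref{eq:sub}. Fix $n$ and a point $x$ with $k=H(x,x^n)\ge1$. If $D=1$, then $g$ is linear and its increments add up over single flips, so in that case we consider only $k=1$. Define $v\in\mR^N$ by $v_l=\Gamma(x^l,x)-\Gamma(x^l,x^n)$. Then $g(x)-y^n=\alpha^\top v$. Put $\Theta=\sqrt{N/K_0^{D-1}}$. We construct a set $T\subseteq[N]$, determined by $n$, $x$ and the matrices $X_i$, such that
\begin{equation}\label{eq:split}
\|v_T\|_1\le\frac{6D\Lambda k}m\qquad\text{and}\qquad\|v_{T^c}\|_2\le\frac{\sqrt{8Dk\Lambda}}m\,\Theta .
\end{equation}
Here a subscript sets the remaining entries to zero, and the norms are the usual vector norms.

Let $\Delta_i=x_i-x_i^n$, and let $k_i$ be its number of non-zero entries. Then $\|\Delta_i\|_2=2\sqrt{k_i}$ and $\sum_i\sqrt{k_i}\le\sqrt{Dk}$. Telescoping gives $v=\sum_iv^i$ with
\[
v^i_l=\frac{\langle x_i^l,\Delta_i\rangle}m\ \prod_{j<i}\frac{\langle x_j^l,x_j\rangle}m\ \prod_{j>i}\frac{\langle x_j^l,x_j^n\rangle}m .
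\]
Let $T_i$ index the $k_i$ entries of $X_i\Delta_i$ that are largest in absolute value, or all entries if $k_i\ge N$. Set $T=\{n\}\cup T_1\cup\dots\cup T_D$, so that $|T|\le2k$.

Consider $l\notin T$. By~\eqref{eq:sub}, we have $k_i\langle x_i^l,\Delta_i\rangle^2\le\|(X_i\Delta_i)_{T_i}\|_2^2\le8k_i^2\Lambda$. Thus $|\langle x_i^l,\Delta_i\rangle|\le\sqrt{8k_i\Lambda}$, which also holds if $k_i=0$. Together with~\eqref{eq:pairs}, this bounds $|\langle x_j^l,x_j^n\rangle|$ and $|\langle x_j^l,x_j\rangle|$ by $4\sqrt{m\Lambda}$. By~\eqref{eq:m}, this is at most $m/\sqrt{K_0}$. It follows that $|v_l|\le\sqrt{8Dk\Lambda}\,K_0^{-(D-1)/2}/m$, which proves the second bound in~\eqref{eq:split}.

For the first bound, the case $D=k=1$ is immediate, since $|T|\le2$ and $|v_l|=2/m$. If $D\ge2$, keep the first factor of $v_l^i$ and one other factor $j\ne i$, and bound the rest by one. Write $\tilde x_j\in\{x_j,x_j^n\}$ for the vector in that factor. By~\eqref{eq:sub} and $k\le Dm$,
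\[
\|(X_i\Delta_i)_T\|_2\le2\sqrt{3kk_i\Lambda}\qquad\text{and}\qquad\|(X_j\tilde x_j)_T\|_2\le\sqrt{(2k+m)\Lambda m}\le m\sqrt{3D\Lambda}.
\]
The Cauchy--Schwarz inequality gives $\|v^i_T\|_1\le6\Lambda\sqrt{Dkk_i}/m$. Summing over $i$ proves~\eqref{eq:split}.

\emph{Step 4: random signs.} Except with probability $2Ne^{-\Lambda}$, all $|y^n|$ are at most $Y=\nu\sqrt\Lambda$. Condition on the $|y^n|$ and the $X_i$. The signs $\sigma^n$ remain independent and uniform. For any fixed $v'\in\mR^N$, we have $\alpha^\top v'=\sum_l\sigma^l|y^l|(G^{-1}v')_l$. Since $\|G^{-1}\|\le2$, Hoeffding's inequality gives
\[
\mP\big(|\alpha^\top v'|>2Y\tau\|v'\|_2\big)\le2e^{-\tau^2/2}.
\]
Apply this to the $N$ unit vectors with $\tau=\sqrt\Lambda$. Apply it also, with $\tau=\sqrt{k\Lambda}$, to the at most $NK^k$ vectors $v_{T^c}$ that arise at distance $k$. Except with probability $2Ne^{-\Lambda/2}+2N\sum_{k\ge1}(Ke^{-\Lambda/2})^k$, all pairs $(n,x)$ of Step~3 then satisfy
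\[
|g(x)-y^n|\le2Y\sqrt\Lambda\,\|v_T\|_1+2Y\sqrt{k\Lambda}\,\|v_{T^c}\|_2\le12D\Lambda^{3/2}Y(1+\Theta)\frac km\le M\frac kK .
\]
Since $e^{-\Lambda/8}\le(NK)^{-12}$ and $K\ge64D\Lambda$, the failure probabilities add up to less than $1/K$. Finally, \eqref{eq:loss} and $\varphi(k)\ge k/K$ give $\ell(g(w),y^n)\le M\,d(z,z^n)$ for all $z$ and $n$. Hence $W_\epsilon(g)\le M\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flat}}]
We work on the events of Proposition~\ref{prop:mem} and Lemma~\ref{lem:signs}, which depend on neither $\varphi$ nor $\epsilon$. Every near-optimal $f$ satisfies
\begin{equation}\label{eq:value}
W_\epsilon(f)\le2\min\{M\epsilon,\ \nu\sqrt\Lambda\}.
\end{equation}

For (i), let $z^\circ$ maximize $|f|$. Apply~\eqref{eq:attack} with $\tilde z^n=z^\circ$ and $\delta=1$. This gives $\hE\,\ell(f(z^\circ),y)\le2M$. At least $N/4$ samples have $y^nf(z^\circ)\le0$, so~\eqref{eq:loss} yields $a\|f\|_\infty-b\le8M$.

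For (ii), put $\rho=\sqrt{N/K^{D-1}}$. By~\eqref{eq:M},
\begin{equation}\label{eq:Mbound}
M\le C\Lambda^{(D+3)/2}(1+\rho).
\end{equation}
Let $C_1$ be the constant of Lemma~\ref{lem:signs}. If $\rho^2\le C_1\Lambda$, then (i) gives $\Omega(f)\le2\|f\|_\infty\le C\Lambda^{D/2+2}$, as required. Assume from now on that $\rho^2>C_1\Lambda$.

Fix a value $u$ of the active features. Apply~\eqref{eq:attack} with $\tilde z^n=(u,w^n)$ and $\delta=\varphi(s)$. Use the first bound in~\eqref{eq:value} if $\epsilon<\varphi(s)$ and the second otherwise. In both cases,
\begin{equation}\label{eq:local}
\frac1N\sum_{n\in[N]}\ell(f(u,w^n),y^n)\le2\nu\sqrt\Lambda+2M\varphi(s).
\end{equation}
Write $f_u=f(u,\cdot)$, and let $\bar f$ be the average of $f_u$ over all $u$. By~\eqref{eq:loss}, $a(-\sigma r)_+\le\ell(r,y)+b$. Hence
\[
\hE(-\sigma f_u(w))_+\le B:=\big(2\nu\sqrt\Lambda+2M\varphi(s)+b\big)/a\qquad\text{for every }u.
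\]
By convexity, $\hE(-\sigma\bar f(w))_+\le B$ as well.

The monomials of $f$ without active features cancel in $q_u=f_u-\bar f$. Thus $q_u$ has degree at most $D-1$ in $w$. Pointwise,
\[
(-\sigma q_u)_+\le(-\sigma f_u)_++(\sigma\bar f)_+=(-\sigma f_u)_++(-\sigma\bar f)_++\sigma\bar f .
\]
Lemma~\ref{lem:signs}(ii) and part~(i) bound the sample mean of the last term by $CM\sqrt\Lambda/\rho$. Since $\Omega(f)=\max_u|\E q_u|$, Lemma~\ref{lem:signs}(iii) gives
\[
\Omega(f)\le C\big(\sqrt\Lambda+M\varphi(s)+M\sqrt\Lambda/\rho\big).
\]
Inserting~\eqref{eq:Mbound} and using $\rho\ge1$ proves (ii).
\end{proof}

We prove Theorem~\ref{thm:free} next, since Theorem~\ref{thm:main} relies on it.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:free}}]
The range of radii is empty unless $N\ge C_1^2\Lambda$. For large $C_1$, Hoeffding's inequality then shows that, with high probability, at least $\eta N/2$ outputs are non-negative and at least $\eta N/2$ are non-positive. Assume this and~\eqref{eq:dev}.

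Apply~\eqref{eq:attack} with $\delta=1$ and all $\tilde z^n$ equal to a maximizer of $|\hat f|$. By~\eqref{eq:loss},
\[
V_\epsilon\ge(1-\epsilon)\hR(\hat f)+\tfrac12\epsilon\eta\big(a\|\hat f\|_\infty-b\big).
\]
Since $\hR(\hat f)\le V_\epsilon\le\hE|y|\le C_0$, we obtain
\begin{equation}\label{eq:sup}
\hR(\hat f)+\tfrac12a\eta\,\epsilon\|\hat f\|_\infty\le V_\epsilon+C\epsilon,
\end{equation}
where $C$ does not depend on $C_1$. In particular, $\|\hat f\|_\infty\le C/\epsilon$. For large $C_1$, Lemma~\ref{lem:sidon} gives $\cn{\hat f}\le\sqrt N$. We may thus use~\eqref{eq:dev} and Lemma~\ref{lem:sidon} to get
\[
R(\hat f)\le\hR(\hat f)+C\big(1+\|\hat f\|_\infty\big)\sqrt{K^{D-1}\Lambda/N}\le\hR(\hat f)+\frac C{C_1}\,\epsilon\big(1+\|\hat f\|_\infty\big).
\]
If $C/C_1\le a\eta/2$, then~\eqref{eq:sup} proves the first claim.

Now let $f\in\cF_D$. If $\epsilon\|f\|_\infty\ge1$, the second claim follows from $V_\epsilon\le C_0$. Otherwise $\cn f\le\sqrt N$ as before, and Observation~\ref{obs:basic}, \eqref{eq:dev} and Lemma~\ref{lem:sidon} give
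\[
V_\epsilon\le\hR(f)+\epsilon\,\lip(f)\le R(f)+C\epsilon\big(1+\|f\|_\infty\big)+\epsilon\,\lip(f).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For (i), suppose first that $N\le K_0^D$. The claim then follows from Lemma~\ref{lem:index} and Proposition~\ref{prop:flat}(ii), since $\varphi(s)^2/(sK^{D-1})\le1/N^\star$. If $N>K_0^D$, then $N/N^\star\ge N/K^D\ge(64D\Lambda)^{-D}$. For large $C$, the error term then exceeds $\nu\ge\E|y|\ge\Rc$, and the claim is trivial.

For (ii), let $f^\star=\beta t$ attain $\Rl$. We have $\|f^\star\|_2\le1$, $\|f^\star\|_\infty\le\sqrt s$ and $R(f^\star)\le1+\nu$. Since $\varphi(k)$ and $k/\varphi(k)$ are non-decreasing,
\[
\lip(f^\star)\le\max_{k\in[K]}\frac{2\min\{k,s\}}{\sqrt s\,\varphi(k)}=\frac{2\sqrt s}{\varphi(s)}\le2K .
\]
If $N^\star=sK^{D-1}/\varphi(s)^2$, take $\epsilon=C_1\sqrt{K^{D-1}\Lambda/N}$. This radius is at most one, because $N\ge CN^\star\Lambda\ge CK^{D-1}\Lambda$. Since $y$ is symmetric, Theorem~\ref{thm:free} applies with $1/2$ in place of $\eta$. It gives $R(\hat f)\le\Rl+C\epsilon\sqrt s/\varphi(s)$, which is the claim.

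If $N^\star=K^D$, take $\epsilon=1/(K\sqrt N)$. By Observation~\ref{obs:basic},
\begin{equation}\label{eq:erm}
\hR(\hat f)\le\hR(f^\star)+2/\sqrt N .
\end{equation}
This is the only property of $\hat f$ that we use, and empirical risk minimizers share it. In regression, $R(f)\ge a(\|f\|_1-\nu)-b$. In classification, $R(f)\ge\eta(a\|f\|_1-b)$. By (F2), there is thus a constant $B\ge2$ such that $R(f)\ge\nu+2$ for all $f\in\cF_D$ with $\|f\|_2=B$. If $\|f\|_2\le B$, then $\cn f\le B(K+1)^{D/2}\le2^N$, and~\eqref{eq:dev} gives
\[
|R(f)-\hR(f)|\le\delta:=C\sqrt{K^D\Lambda/N}.
\]
The hypothesis on $N$ ensures that $2\delta+2/\sqrt N<1$.

Suppose that $\|\hat f\|_2>B$. The segment from $f^\star$ to $\hat f$ then contains some $f$ with $\|f\|_2=B$. By convexity, $f$ also satisfies~\eqref{eq:erm}. Hence $R(f)\le R(f^\star)+2\delta+2/\sqrt N<\nu+2$, a contradiction. So $\|\hat f\|_2\le B$, and~\eqref{eq:erm} gives $R(\hat f)\le\Rl+2\delta+2/\sqrt N$.
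\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:deep}}]
We have $\Lambda\le100D\log K$. Hence $K_0\ge K^{6/7}/(6400\log K)\ge\sqrt K$ for large $K$, so that $N\le K_0^{D-1}$. Then~\eqref{eq:M} gives $M\le C_0D^4\log^2K$. By Proposition~\ref{prop:flat}(i), $\Omega(f)\le2\|f\|_\infty\le C_0D^4\log^2K$. Lemma~\ref{lem:index} now bounds $\Rc-R(f)$ by $C_0D^6K^{-1/2}\log^2K\le C_0K^{-1/14}\log^2K$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{coro:ext}}]
The log-loss meets Assumption~\ref{ass:loss} with $a=1$ and $b=0$, except that $L(1)\ne0$. That condition was used only to obtain $\ell(0,y)\le|y|$, $R(f^\star)\le1+\nu$ and $V_\epsilon\le M\epsilon$. The first two bounds remain true. For the third, put $\tau=1+\log(1/\epsilon)$. Then $W_\epsilon(\tau g)\le L(\tau)+\tau M\epsilon\le2\tau M\epsilon$. The proofs therefore go through with $2\tau M$ in place of $M$, which gives (i).

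For (ii), we may assume $N\le K_0^D$, since the bound is trivial otherwise. Put $\mu=\lip(L)/\kappa_{\mathrm y}$. The new objective is
\[
W'_\epsilon(f)=\sup_{0\le\epsilon'\le\epsilon}\big\{W_{\epsilon'}(f)+\mu(\epsilon-\epsilon')\big\}.
\]
Indeed, each unit of budget spent on outputs gains at most $\mu$. This gain is approached by moving a vanishing mass far in a direction in which $L$ has asymptotic slope $\lip(L)$.

If $\mu\ge M$, then $W'_\epsilon(g)\le\mu\epsilon\le W'_\epsilon(f)$ for all $f$. So $g$ is optimal, and $\Omega(g)=0$. If $\mu<M$, let $f$ be optimal. Comparing it with $g$ gives $W_\epsilon(f)\le M\epsilon$. If $\epsilon\ge\varphi(s)$, comparing it with $0$ also gives $W_{\varphi(s)}(f)\le\hR(0)+M\varphi(s)$. These two bounds imply Proposition~\ref{prop:flat}(i) and~\eqref{eq:local}, and the rest of that proof is unchanged. In both cases, Lemma~\ref{lem:index} completes the argument.
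\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:relax}}]
Assume~\eqref{eq:dev} and Lemma~\ref{lem:signs}(i). Let $\hat\beta$ be the coefficients of $\hat f$, and put $B=\sum_{A\ne\emptyset}|\hat\beta_A|$. Let $f^\star$ attain $\Rl$, so that $\cn{f^\star}\le\sqrt s\le2^N$. Since $a\le\lip(L)\le1$, comparing $\hat f$ with $0$ and with $f^\star$ gives
\begin{equation}\label{eq:lasso}
\hR(\hat f)+2a\epsilon B\le\min\big\{C_0,\ \hR(f^\star)+2\epsilon\sqrt s\big\}.
\end{equation}
If $|\hat\beta_\emptyset|>B$, then $\hat f$ has a constant sign, and at least $N/4$ samples incur a loss of at least $a(|\hat\beta_\emptyset|-B)-b$. In all cases, therefore, $\cn{\hat f}\le2B+C_0$. For large $C_0'$, \eqref{eq:lasso} gives $B\le\sqrt N$, so~\eqref{eq:dev} applies to $\hat f$. Again for large $C_0'$, it gives $R(\hat f)\le\hR(\hat f)+2a\epsilon B+\epsilon$. Combine this with~\eqref{eq:lasso} and with~\eqref{eq:dev} for $f^\star$.
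\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:costs}}]
We work on the events of Proposition~\ref{prop:mem}, Lemma~\ref{lem:signs} and~\eqref{eq:dev}. By the definition of $\vartheta$, the memorizer satisfies $\ell(g(w),y^n)\le M\vartheta\,c(z,z^n)/c_S$. Hence $V_\epsilon\le\min\{M\vartheta\epsilon/c_S,\ C_0\}$. Inequality~\eqref{eq:attack} holds for any cost. With $\tilde z^n=(u,w^n)$ and $\delta=c_S$, it gives
\[
\hE\,\ell(f_u(w),y)\le C(1+M\vartheta)\qquad\text{for every }u,
\]
in the notation of the proof of Proposition~\ref{prop:flat}. In regression, $a|r|\le\ell(r,y)+a|y|+b$. So $\hE|f_u|$, $\hE|\bar f|$ and $\hE|q_u|$ are all at most $C(1+M\vartheta)$. Lemma~\ref{lem:signs}(iii) yields $\Omega(f)\le C(1+M\vartheta)$. The risk bound follows from~\eqref{eq:Mbound} and Lemma~\ref{lem:index}.

In case~(i), $c_S=s^\theta$ and $\max_{k\in[K]}k^{1-\theta}/K\le1/\sqrt K$.

In case~(ii), choose sets $A_1,A_2,\dots$ greedily. Let $A_j$ minimize $\psi(A)/|A|$ among the sets with $1\le|A|\le s$ that are disjoint from the earlier ones. Stop as soon as the union has at least $s$ elements; it then has fewer than $2s$. The ratios are non-decreasing in $j$, and we denote the last one by $r>0$. Obtain $S$ from the union by deleting elements of the last set until $s$ remain. Monotonicity and subadditivity give $c_S=\psi(S)\le2sr$.

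Every set $A\subseteq[K]\setminus S$ with $1\le|A|\le s$ was eligible in the last round, so $\psi(A)\ge r|A|$. By monotonicity, every $A\subseteq[K]\setminus S$ satisfies $\psi(A)\ge r\min\{|A|,s\}\ge rs|A|/K$. Using monotonicity once more, we get $c(z,z')\ge rs\,H(w,w')/K$, and so $\vartheta\le2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nn}}]
By Hoeffding's inequality, $|\langle z^l,z^n\rangle|\le K/8$ holds for all $l\ne n$ with the stated probability. Put $Y=\max_n|y^n|$, and consider the network
\[
g(z)=\sum_{l\in[N]}y^l\big(2\langle z,z^l\rangle/K-1\big)_+ .
\]
If $r$ neurons are active at $z$, then the Cauchy--Schwarz inequality gives $rK/2\le\sqrt K\sqrt{rK+r^2K/8}$. Thus $r\le8$ and $|g|\le8Y$. Now let $k=H(z,z^n)$. If $k\le K/8$, then only neuron $n$ is active, and $|g(z)-y^n|\le4Yk/K$. Otherwise, $|g(z)-y^n|\le9Y\le72Yk/K$. It follows that $V_\epsilon\le72Y\epsilon$.

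Given a network $f$, let $\tilde f$ arise by fixing all features in $S$ to one. This is a network of the same width that ignores $S$. Overwriting these features adds at most $\varphi(|S|)$ to the cost of any transport plan, so $W_\epsilon(\tilde f)\le W_{\epsilon+\varphi(|S|)}(f)$. The map $\epsilon\mapsto W_\epsilon(f)$ is concave and non-negative on $\mR_+$. Hence
\[
W_\epsilon(\tilde f)\le\big(1+\varphi(|S|)/\epsilon\big)\,W_\epsilon(f).
\]
Take the infimum over $f$ and use $V_\epsilon/\epsilon\le72Y$.
\end{proof}

\end{document}
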